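\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\newcommand{\tendsp}{\xrightarrow{\ P\ }}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{On the detection boundary of rank tests under adaptive recruitment and complete randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
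\maketitle

\begin{abstract}
We study two-sample rank tests in a trial of $n$ patients whose recruiter sees the past assignments, but not the next one, and may give the next response any distribution with density at most $K$ relative to the population. Let randomization be complete, $K\to\infty$ and $\ln K=n^{o(1)}$. Take any effect with monotone likelihood ratio and of size at most $\sqrt{2\ln K}$ standard errors. With a useless treatment, the recruiter can reproduce, up to a vanishing error in total variation, the ranked data of a mixture of genuine trials whose effects approach the given one. Hence no valid rank test, linear or not, has guaranteed power above its level near such an effect. The constant is sharp: one valid rank test detects all monotone effects that are larger by a fixed factor. We also find all possible limits of the rank process and the worst case value of linear rank statistics with regular monotone scores. A statistic based on sequential ranks, which uses the order of enrolment, remains asymptotically standard normal.
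\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G10; 62G20; 62P10; 60F17

\section{Introduction}

Patients enter a clinical trial one at a time and are randomized on entry. Let $T_j=1$ if the $j$-th of $n$ patients is given the new therapy and $T_j=-1$ otherwise. A randomization rule prescribes $\mu_j=\Mean(T_j\mid T_1,\dots,T_{j-1})$, and complete randomization is the rule $\mu_j\equiv0$. Write $Y_j$ for the response, $R_j$ for its rank and $\xi_j=T_j-\mu_j$. For centered scores $\varphi_n(1),\dots,\varphi_n(n)$ with mean square one, put
\begin{equation}\label{e:Ln}
L_n=\frac1{\sqrt n}\sum_{j=1}^n\varphi_n(R_j)\xi_j .
\end{equation}
Under complete randomization this is the ordinary linear rank statistic. Skorniakov \cite{Sko} deduced from a theorem of McLeish \cite{McL} that $L_n\tendsd N(0;1)$ when $\mu_j\to0$ in probability and no single score dominates. As is usual in this theory \cite{RL}, the responses are treated as numbers fixed in advance.

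In an unmasked trial they are not fixed, because whoever decides on eligibility knows the earlier assignments. Since Blackwell and Hodges \cite{BH} this danger has been measured by the ability to guess the next assignment, and by that measure complete randomization is immune. We ask what rank tests can really deliver in such a trial. Transform the responses so that their population distribution is uniform on $(0;1)$. Let $\calF_j$ contain the first $j$ responses and assignments and any private randomness of the recruiter. A \emph{recruitment of strength $K$} is a process in which
\begin{itemize}
\item given $\calF_{j-1}$, the response $Y_j$ has a density bounded by $K$;\footnote{Enrolling one out of $K$ screened candidates has this property. Strength $1$ is i.i.d.\ sampling.}
\item given $\calF_{j-1}$ and $Y_j$, the assignment $T_j$ has mean $\mu_j$.
\end{itemize}
Thus the treatment has no effect and the next assignment is perfectly concealed. Let $\Pi_n$ be the word formed by the assignments listed in increasing order of response. A \emph{rank test} is any function of $\Pi_n$ with values in $[0;1]$. Under complete randomization this includes the randomization test based on $L_n$.

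Our main finding is that, under complete randomization and for $K\to\infty$ with $\ln K=n^{o(1)}$, the whole word $\Pi_n$ can be counterfeited. The recruiter can give it the law it has in a mixture of honest trials with real effects, and we determine exactly which effects can be approached in this way. For monotone effects the boundary lies at $\sqrt{2\ln K}$ standard errors, whatever their shape. Below it the loss cannot be repaired by other scores, other critical values or nonlinear statistics. It can be repaired by using the order of enrolment.

Section \ref{s:gen} states two general theorems and relates them to earlier work. Section \ref{s:ex} applies them to monotone effects and to linear rank statistics, and then treats sequential ranks. All proofs are in section \ref{s:proofs}.

\section{General results}\label{s:gen}

Throughout, $K=K_n$ is an integer and
\[
\ell=\ln K,\qquad \Lambda=\sqrt{2n\ell},\qquad \eta=\frac{\Lambda}{n},\qquad
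G_n(u)=\frac1\Lambda\sum_{j=1}^n\xi_j\ind\{R_j>un\},\quad u\in[0;1].
\]
We call $G_n$ the rank process. Let $\int_0^1g=0$ and $\eta\abs g\le1$. A \emph{genuine trial with effect $g$} is a completely randomized trial with i.i.d.\ patients, in which the response has density $1\pm\eta g$ in arm $\pm1$. Its law is denoted by $\Prob_{n,g}$. In the usual units the effect amounts to $\norm g_2\sqrt{2\ell}$ standard errors, and the likelihood ratio of the two arms is nondecreasing exactly when $g$ is. Put $z_g(u)=\int_u^1g$.

A \emph{trapezoid} is a continuous function on $[0;1]$ that vanishes outside an interval (its base), equals a constant $h\ne0$ on a subinterval (its top), and is linear on the two remaining ramps, of lengths $l_-,l_+>0$. Its \emph{cost} is the integral of its squared derivative, that is, $h^2(1/l_-+1/l_+)$. A finite family of trapezoids is \emph{nested} if, for any two members, either their open bases are disjoint or the base of one lies in the top of the other. A \emph{chain} is a subfamily whose open bases have a common point. Define
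\[
\calZ=\text{uniform closure of the sums of nested families in which every chain has total cost}\le1 .
\]
So trapezoids stacked on one another share a unit budget, while trapezoids standing side by side each have their own.

\subsection{Constraints}
\begin{itemize}
\item[(c1)] $K\to\infty$ and $\ln K=o(n)$; the randomization rule is arbitrary.
\item[(c2)] $K\to\infty$ and $\ln K=n^{o(1)}$; randomization is complete.
\item[(c3)] For $n\ge2$ the scores are nondecreasing, $\sum_r\varphi_n(r)=0$, $\sum_r\varphi_n(r)^2=n$ and $\sum_r\varphi_n(r)^4=O(n)$. Moreover $\varphi_n(\lceil nu\rceil)\to\varphi(u)$ for almost all $u\in(0;1)$.
\end{itemize}

\subsection{Implications}

\begin{theorem}\label{t:outer}
Assume (c1). For every sequence of recruitments of strength $K$,
\[
\inf_{z\in\calZ}\norm{G_n-z}_\infty\tendsp0 .
\]
\end{theorem}

\begin{theorem}\label{t:forge}
Assume (c2) and let $z\in\calZ$. There exist recruitments of strength $K$, with laws $\Prob_n$, and probability measures $\pi_n$ on effects such that
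\[
\sup_A\Big|\Prob_n(\Pi_n\in A)-\int\Prob_{n,g'}(\Pi_n\in A)\,\pi_n(dg')\Big|\to0
\qquad\text{and}\qquad
\sup_{g'\in\operatorname{supp}\pi_n}\norm{z_{g'}-z}_\infty\to0 .
\]
Under these recruitments $\norm{G_n-z}_\infty\tendsp0$. If $z=z_g$ with $g$ nondecreasing and $\norm g_2\le1$, the effects $g'$ can be taken nondecreasing, with $\norm{g'-g}_2\to0$ uniformly over the support of $\pi_n$.
\end{theorem}

Under (c2), therefore, $\calZ$ is exactly the set of attainable limits of the rank process, and each of its points is attained without leaving any trace in the ranked data.

\subsection{Concluding remarks}
\begin{itemize}
\item[(r1)] The closest earlier work known to us concerns adversarial sampling. An unrestricted adversary destroys the uniform law of large numbers for thresholds by binary search \cite{RST,BY}, and Alon et al.\ \cite{Alon} found the order of the worst discrepancy in terms of the Littlestone dimension. The density bound is the smoothness condition of \cite{HRS}; under it, Mineiro and Howard \cite{MH} gave confidence bands whose width depends logarithmically on $K$. These results bound one discrepancy up to constant or logarithmic factors. They identify neither the limit set nor the law of the ranked data. The set $\calZ$ is an analogue of Finkelstein's limit set for the empirical process \cite{Fin}.
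\item[(r2)] The proof of theorem \ref{t:forge} uses a random walk on a growing line. It is a lattice relative of Horstein's feedback code \cite{Hor} and of the flow of Bass and Burdzy \cite{BB}; see also \cite{HW}. We analyse it by a spine change of measure \cite{LPP}, by Knight's way of reading a walk site by site \cite{Kni}, and by a rearrangement of the kind used in \cite[section XII.8]{Fel}.
\item[(r3)] The model is a worst case one. The recruiter of theorem \ref{t:forge} observes only past assignments, but must be able to draw a response from a chosen quantile range of length $1/K$. We prove that theorem only for complete randomization, and only for a mixture over a shrinking neighbourhood of effects. We do not claim that a single prescribed effect can be imitated.
\end{itemize}

\section{Examples}\label{s:ex}

\subsection{Monotone effects}

Say that a sequence of tests has \emph{robust level} $\alpha$ if the upper limit of its rejection probability is at most $\alpha$ under every sequence of recruitments of strength $K$.

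\begin{theorem}\label{t:boundary}
Assume (c2). Let $g\in L_2(0;1)$ be nondecreasing with $\int g=0$. Then $z_g\in\calZ$ if and only if $\norm g_2\le1$. Consequently:
\begin{itemize}
\item[(i)] if $\norm g_2\le1$, then for every sequence of rank tests $\psi_n$ of robust level $\alpha$ there are nondecreasing effects $g_n\to g$ in $L_2$ with $\limsup_n\Mean_{n,g_n}\psi_n\le\alpha$;
\item[(ii)] there is one sequence of rank tests of robust level $0$, not depending on $g$, whose power tends to one along all effects $g_n\to g$ in $L_2$ whenever $\norm g_2>1$.
\end{itemize}
\end{theorem}

In case (i) with $g\ne0$, the power of the most powerful test in an honest trial tends to one. Earlier studies of test size under selection bias, such as \cite{Pro}, examine a particular statistic under a guessing strategy. Statement (i) covers all rank tests, under a rule which leaves nothing to guess.

\subsection{Linear rank statistics}

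\begin{proposition}\label{p:linear}
Assume (c3) and put $\kappa(\varphi)=\max_{z\in\calZ}\int z\,d\varphi$. Under (c1), all recruitments of strength $K$ satisfy $L_n\le(\kappa(\varphi)+o_P(1))\sqrt{2\ell}$. Under (c2), some satisfy $L_n/\sqrt{2\ell}\tendsp\kappa(\varphi)$. Always $\kappa(\varphi)\ge1$, and the entries of table \ref{tbl} hold.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Worst case constants of the usual standardized scores.}\label{tbl}
\smallskip
\begin{tabular}{lcc}\toprule
Scores & $\varphi(u)$ & $\kappa(\varphi)$\\ \midrule
Median & $\sgn(u-1/2)$ & $1$\\
Wilcoxon & $\sqrt{12}\,(u-1/2)$ & $1$\\
van der Waerden & $\Phi^{-1}(u)$ & $>1$\\
Savage & $-\ln(1-u)-1$ & $>1$\\ \bottomrule
\end{tabular}
\end{table}

So the limit theorem of \cite{Sko} fails under adaptive recruitment for all four kinds of scores considered there. For the last two kinds even the critical value $(1+o(1))\sqrt{2\ell}$ is too small.

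\subsection{Sequential ranks}

Let $R_j^*$ be the rank of $Y_j$ among $Y_1,\dots,Y_j$. Put $q_1=0$ and $q_j=\varphi_j(R_j^*)$ for $j\ge2$. Let $\tau$ be the largest $k\le n$ with $\sum_{j\le k}q_j^2\le n$, and let $V_n=\sum_{j\le\tau}q_j^2$. With auxiliary independent fair signs $\zeta_i$, define
\[
L_n^*=\frac1{\sqrt n}\Big(\sum_{j\le\tau}q_jT_j+\sqrt{1-V_n/n}\,\sum_{i\le n}\zeta_i\Big).
\]

\begin{proposition}\label{p:seq}
Assume (c3) and complete randomization. Then $L_n^*\tendsd N(0;1)$ under every sequence of recruitments, of any strength. Under i.i.d.\ sampling with no effect, and hence under contiguous alternatives, $L_n^*-L_n\tendsp0$.
\end{proposition}

The equivalence of sequential and ordinary ranks for i.i.d.\ data is known \cite{Mas}, and compensating the variance by stopping is a standard device. We include the proposition for the contrast. The test based on $L_n^*$ has robust level $\alpha$ and keeps the Pitman power of $L_n$, so the loss in theorem \ref{t:boundary} comes from discarding the order of enrolment.

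\section{Proofs}\label{s:proofs}

Constants $C,c>0$ do not depend on $n$, and ``w.h.p.'' means with probability tending to one. We first note that
\begin{equation}\label{e:holder}
\abs{z(u)-z(v)}\le\sqrt{2\abs{u-v}},\qquad z\in\calZ .
\end{equation}
Indeed, in a nested family only the trapezoids whose open bases contain $u$ or $v$ matter. They form two chains and their ramps do not overlap, so the Cauchy--Schwarz inequality applies. In particular $\calZ$ is compact.

For a set $J$ of patients and an interval $I$, put $W(J,I)=\sum_{j\in J}\xi_j\ind\{Y_j\in I\}$, and let $\nu(J,I)$ be the number of $j\in J$ with $Y_j\in I$. If $\lambda_j$ is determined by $\calF_{j-1}$ and $Y_j$, then Hoeffding's lemma gives
\begin{equation}\label{e:exp}
\Mean\exp\sum_j(\lambda_j\xi_j-\lambda_j^2/2)\le1 .
\end{equation}

\begin{lemma}\label{l:chain}
Assume (c1) and let $J$ be nonrandom. W.h.p., $\abs{W(J,I)}\le C\Lambda(\nu(J,I)/n)^{1/3}$ for all intervals $I$, with an absolute constant $C$. Also, there is a nonrandom grid of $K^{1+o(1)}$ points such that w.h.p.\ each of its cells contains $o(n)$ responses.
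\end{lemma}

\begin{proof}
Cut $(0;1)$ into $K2^k$ equal cells of level $k$. Let $k^*$ be the largest $k$ with $n2^{-k}\ge\ell+k$; then $k^*\to\infty$. For $k\le k^*$, the number of responses in a cell of level $k$ is dominated by a binomial variable of mean $n2^{-k}$, so it exceeds $5n2^{-k}$ with probability at most $e^{-3(\ell+k)}$. W.h.p.\ this happens for no cell and no $k\le k^*$. The level $\min(k^*,\lfloor\ln\ell\rfloor)$ gives the grid.

Put $t_k=6\sqrt{n2^{-k}(\ell+k)}\le C\Lambda2^{-k/3}$. At most $e^{2(\ell+k)}$ intervals are unions of cells of level $k$. For each of them, \eqref{e:exp} gives
\[
\Prob(\abs W\ge t_k,\ \nu\le5n2^{-k})\le2e^{-3(\ell+k)} .
\]
W.h.p.\ none of these events occurs. The maximality of $k^*$ gives $n2^{-k^*}\le Ct_{k^*}$.

Now let $n2^{-k-1}<\nu(J,I)\le n2^{-k}$ with $k<k^*$. Write $I$ as an interval made of cells of level $k$, at most two cells of each level $k+1,\dots,k^*$, and a remainder covered by two cells of level $k^*$. This gives $\abs W\le C\sum_{i\ge k}t_i\le C\Lambda2^{-k/3}$. If instead $\nu(J,I)\le n2^{-k^*}$, then
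\[
\abs W\le2\nu\le2(\nu/n)^{1/3}n2^{-2k^*/3}\le C\Lambda(\nu/n)^{1/3}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{t:outer}]
Fix $\epsilon>0$, then a large integer $m$, then a large integer $B$, and then a small $\delta>0$. Let $\hat F$ be the empirical distribution function of all responses. Divide the patients into consecutive blocks $J_1,\dots,J_B$, each of size at most $2n/B$. We work on the event of lemma \ref{l:chain} for these blocks and for the whole sample.

Let $\calP_1$ be the trivial partition of $(0;1)$. Obtain $\calP_{t+1}$ from $\calP_t$ by cutting at every $\lfloor\delta n\rfloor$-th order statistic of block $t$. A cell of $\calP_{t+1}$ then contains at most $\delta n$ responses of block $t$. The partition $\calP_t$ has a bounded number of cells and is known before block $t$ starts, so $W(J_t,I)=O_P(\sqrt n)=o_P(\Lambda)$ for all $I\in\calP_t$.

For a grid point $y$, let $I_t^-(y)$ and $I_t^+(y)$ be the parts of its cell in $\calP_t$ to the left and to the right of $y$. Uniformly in $y$,
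\[
h_t(y):=\Lambda^{-1}W(J_t,(y;1))=\pm\Lambda^{-1}W(J_t,I_t^\pm(y))+o_P(1).
\]
Write $W_t^\pm,\nu_t^\pm$ for the sum and the count over $(J_t,I_t^\pm(y))$. Apply \eqref{e:exp} with a separate constant $\lambda$ on each of these $2B$ disjoint sets, and integrate the constants against independent $N(0;1/(\delta n))$ laws. This is the method of mixtures \cite{PKL}, and it gives
\[
\Mean\exp\sum_{t,\pm}\frac{(W_t^\pm)^2}{2(\nu_t^\pm+\delta n)}\le(1+1/\delta)^B .
\]
A union bound over the grid shows that w.h.p., for all grid points $y$,
\begin{equation}\label{e:energy}
\sum_{t=1}^Bh_t(y)^2\Big(\frac1{\nu_t^-/n+\delta}+\frac1{\nu_t^+/n+\delta}\Big)\le1+\epsilon .
\end{equation}

Choose grid points $y_1,\dots,y_{m-1}$ with $u_i:=\hat F(y_i)=i/m+o(1)$. Call $t$ exceptional if two of them share a cell of $\calP_t$ but not a cell of $\calP_{t+1}$. There are at most $m$ exceptional $t$. For every other $t$, and every cell of $\calP_t$ that contains some $y_i$, form a trapezoid as follows. Its base is the image of the cell under $\hat F$. Its top is the image of the cell of $\calP_{t+1}$ containing these $y_i$. Its height is the value $h_t(y_i)$ of smallest modulus among them. By lemma \ref{l:chain} the other values differ from it by at most $C\delta^{1/3}$. Discard the trapezoid if its height has modulus at most $\epsilon/B$.

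For a retained trapezoid and any $y_i$ in its cell, lemma \ref{l:chain} gives $\nu_t^\pm/n\ge c(\epsilon/B)^3$. Its ramps have lengths at least $\nu_t^\pm/n-\delta$, which exceeds $(\nu_t^\pm/n+\delta)/(1+\epsilon)$ when $\delta$ is small. The retained family is nested, and all cells of a chain contain a common $y_i$. By \eqref{e:energy} every chain has cost at most $(1+\epsilon)^2$. Hence the sum $z$ of the family satisfies $z/(1+\epsilon)\in\calZ$.

Finally, $G_n(u_i)=\sum_th_t(y_i)$, whereas $z(u_i)$ is the sum of the heights of the retained trapezoids whose cells contain $y_i$. Therefore
\[
\abs{G_n(u_i)-z(u_i)}\le CmB^{-1/3}+\epsilon+CB\delta^{1/3}\le3\epsilon .
\]
Lemma \ref{l:chain} and \eqref{e:holder} extend this bound to all $u$, with an extra error $Cm^{-1/3}$.
\end{proof}

We turn to theorem \ref{t:forge}. Write $P\approx Q$ if the total variation distance between two laws tends to zero. We shall use the following fact.
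\begin{equation}\label{e:dom}
\text{If } P(E)\to1 \text{ and } P(\,\cdot\cap E)\le(1+o(1))\,Q(\cdot), \text{ then } P\approx Q .
\end{equation}
A \emph{window} is an interval that contains no response yet. To put a patient in a \emph{slot} means to draw the response uniformly from that interval. The next lemma imitates one trapezoid in a short trial, where every patient can have a slot of his own.

\begin{lemma}\label{l:one}
Let randomization be complete, $K\to\infty$ and $n=\lceil\ell^{12}\rceil$. Fix $\epsilon>0$ and a trapezoid with height $h>0$, cost $\mathcal E$ and $l_-+l_+<1$. There is a procedure which, started in a window of length $w$, has w.h.p.\ the following properties. It puts at most $(l_-+l_++o(1))n$ patients in disjoint slots and ends with a new window. The slots and the new window have lengths at least $wK^{-\mathcal E-\epsilon}$.

Moreover, read the assignments outwards from the new window, to the left and to the right. The law of these two words is $\approx$ a law of the following form. Integers $\rho=(1+o(1))h\Lambda$ and $k_\pm=(1+o(1))l_\pm n$ are drawn at random. Given them, the words have lengths $k_\pm$ and independent letters with means $\pm\rho/k_\pm$.
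\end{lemma}

\begin{proof}
Put $\omega=\lfloor\ell^{1/10}\rfloor$, $a_0=\eta h/l_-$, $b_0=\eta h/l_+$ and $\rho_0=h\Lambda$. Note that $(a_0+b_0)\rho_0/2=\mathcal E\ell$. The recruiter draws $a/a_0$ and $b/b_0$ independently and uniformly from $[1-\omega^{-2};1+\omega^{-2}]$. Until step 6 we condition on $a$ and $b$, and all estimates are uniform in them. We aim at letters of mean $-a$ on the left and $b$ on the right.

\step{Step 1: an outer layer of random length.} Let $s_0=\lceil\eta^{-2}\omega^{-4}\rceil$. Draw $m_-$ and $m_+$ independently and uniformly from the $\omega^5$ consecutive integers starting at $\lfloor\omega^7\eta/a_0\rfloor$ and $\lfloor\omega^7\eta/b_0\rfloor$, respectively. Consider an ideal experiment with $m_-$ left and $m_+$ right blocks in uniformly random order. Each block has $s_0$ i.i.d.\ letters, of mean $-a$ or $b$ according to its side. Given the earlier blocks and their sides, the next block has density $pf_++(1-p)f_-$ relative to fair signs. Here $f_\pm$ are the two product densities and $p$ is the proportion of right blocks among those remaining.

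The recruiter puts the next $s_0$ patients in the middle third of the window. Having seen their assignments, he declares the block right with probability $pf_+/(pf_++(1-p)f_-)$, and left otherwise. In the first case he continues in the left third, in the second case in the right third. Expanding in products of letters, the $\chi^2$-divergence of the ideal block from a fair one is
\[
\sum_{k\ge1}\binom{s_0}{k}\big(pb^k+(1-p)(-a)^k\big)^2\le s_0\big(pb-(1-p)a\big)^2+C\omega^{-8}.
\]
When $r$ blocks remain, $\Mean(pb-(1-p)a)^2\le C\eta^2(\omega^{-4}+1/r)$. There are $O(\omega^7)$ blocks, so the Kullback--Leibler divergence of the ideal experiment from the real one is $O(1/\omega)$.

On each side the recruiter also adds an independent uniform number, between $0$ and $s_0-1$, of patients without any selection. This adds $O(s_0\eta^2)=o(1)$ to the divergence. Up to $\approx$, we have produced independent words of i.i.d.\ letters with means $-a$ and $b$. Their lengths are $\bar u_\pm+V_\pm$, where $\bar u_\pm\asymp\omega^3/\eta^2$ do not depend on $a,b$, and $V_\pm$ are independent and uniform on $\{0,\dots,v-1\}$ with $v=s_0\omega^5\sim\omega/\eta^2$. This step uses $o(n)$ patients and shrinks the window by a factor $3^{O(\omega^7)}=K^{o(1)}$.

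\step{Step 2: a walk on a growing line.} A walker starts at the vertex $0$ of the graph $\mathbb Z$. Each new patient is attached to the vertex at which the walker stands. The walker then crosses the edge on his left if the assignment is $+1$, and the edge on his right if it is $-1$. The edge just crossed is split in two by a new vertex, with probability $a(1+a)$ after a move to the left and $b(1+b)$ after a move to the right.

The \emph{age} of an edge is the number of crossings of it and of its ancestors. Along a line of descent the crossings alternate in direction, starting away from $0$. Hence the splitting coins can be tossed in advance, which gives a planar forest independent of the assignments.

The recruiter grows this forest from the $2n$ edges nearest to $0$, up to the age $\rho^*=\lceil(1+\epsilon')\rho_0\rceil$, where $\epsilon'>0$ is small. The expected number of leaves is at most
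\[
2n\exp\big((1+o(1))(a+b)\rho^*/2\big)=K^{(1+\epsilon')\mathcal E+o(1)} .
\]
He divides the window equally among the leaves and the vertices, in their planar order, and cuts the interval of each vertex into $2n+1$ slots. By Markov's inequality these have the required length w.h.p.

At each vertex the first patient takes the middle slot. A later patient is put next to the word already there: at its left end if the previous assignment at this vertex was $+1$, and at its right end if it was $-1$.

Put $x=ab/(a+b)$. The walk is stopped after an independent number of steps, uniform on the integers in
\[
\calT=\big[\rho_0/x-n\omega^{-4};\ (1+\omega^{-2})\rho_0/x+n\omega^{-4}\big].
\]
Note that $\rho_0/x\sim(l_-+l_+)n$. No split is made at the last step. The new window is the interval of a leaf descending from the edge crossed last. In step 5 we check that w.h.p.\ no edge reaches the age $\rho^*$. Until then we analyse the walk on the untruncated forest.

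\step{Step 3: a marked edge.} Give an edge that is separated from the walker by $i$ other edges the weight $x(1+b)^{-i-1}$ if it lies on his left, and $x(1+a)^{-i-1}$ if it lies on his right. The weights sum to $x/b+x/a=1$. Given a move to the left, the expected total weight of the offspring of an edge is its former weight multiplied by
\begin{itemize}
\item $1+b$ for an edge on the left that is not crossed;
\item $\dfrac{1+b}{x}\Big(\dfrac{x}{1+a}+a(1+a)\dfrac{x}{(1+a)^2}\Big)=1+b$ for the crossed edge;
\item $\dfrac{1-a(1+a)}{1+a}+\dfrac{a(1+a)}{(1+a)^2}=1-a$ for an edge on the right.
\end{itemize}
Given a move to the right, the factors are likewise $1-b$ on the left and $1+a$ on the right. So the total weight of the descendants of any edge is a martingale. We can therefore define a law $\Prob^*$ for the walk together with a marked line of descent: the probability of a history and of a currently marked edge is the $\Prob$-probability of the history times the weight of that edge. The factors above yield the following properties.
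\begin{itemize}
\item[(m1)] Under $\Prob^*$ the next letter has conditional mean $b$ if the marked edge is on the walker's left, and $-a$ if it is on his right.
\item[(m2)] Given the letter, the probabilities of a split and of the choice of a marked child depend only on the direction of the move and on whether the crossed edge is marked, left of the mark or right of it. A split always has probability $O(\eta)$. If the mark is on the left, a move to the right with a split has probability $b/(2(1+b))$.
\item[(m3)] Call a crossing of the marked edge a \emph{tick}. For any history of $t$ steps, without the last splitting coin,
\[
\Prob^*(\text{the history occurs and step $t$ is a tick})=x\Prob(\text{the history occurs}).
\]
\end{itemize}
By (m1) and (m2), $\Prob^*$ can be realised by first drawing the marked forest and then giving each vertex an independent i.i.d.\ stack of letters, to be used in turn. The letters have mean $b$ at vertices right of the mark and $-a$ at vertices left of it. The distance from the walker to the mark has a negative drift, so there are infinitely many ticks.

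\step{Step 4: the words under $\Prob^*$.} Stop the walk at the $\rho$-th tick, for a fixed $\rho$, and condition on the marked forest. We reveal the used parts of the stacks on the right of the mark, one vertex at a time, going outwards.

Suppose we know an edge of the final graph, at or to the right of the mark, and its final age. At the start this is the marked edge, with age $\rho$. Let $y$ be its right endpoint. The forest tells us the age at which $y$ was created, which is $0$ for an initial vertex. Since then, the edge on the left of $y$ has always belonged to the line of descent of the known edge. As crossings alternate, we know the number $d$ of leftward exits from $y$. The last exit from $y$, if there was one, was to the left. So the used part of its stack ends exactly with the $d$-th letter $+1$, and is empty if $d=0$.

Revealing this part tells us the number of rightward exits from $y$. The last crossing of the line of descent immediately to the right of $y$, if there was one, was leftward. Its final age is therefore known, and the forest identifies the next edge. We continue in the same way, and we treat the left side symmetrically. Each revealed letter is a fresh one, chosen on the basis of the letters revealed before.

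It remains to account for the arrangement of the letters within a vertex. Induction shows that the arranged word ends with $+1$ if the latest letter is $+1$, and begins with $-1$ if the latest letter is $-1$. Given the latest letter, the arrangement can be undone. Suppose, for instance, that the latest letter is $+1$. If the word begins with $+1$, then the previous letter was $+1$ and the latest stands at the left end. Otherwise the previous letter was $-1$ and the latest stands at the right end. Thus the arrangement is a bijection of the set of words that have given letter counts and end with $+1$.

Given its letter counts, the used stack of a vertex on the right is uniform on this set, and the rest of the revealing procedure depends on it only through the counts. So arranging the stacks does not change their joint law. The mirror statement holds on the left. We conclude that the two words, read outwards, have the law of
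\[
(X_1^-,\dots,X^-_{\sigma_-})\quad\text{and}\quad(X^+_1,\dots,X^+_{\sigma_+}),
\]
where $X^-$ and $X^+$ are independent i.i.d.\ sequences with means $-a$ and $b$, and $\sigma_\pm$ are randomized stopping times after which the sequences continue afresh.

\step{Step 5: back to the real law.} Let $\rho\asymp\Lambda$ and put $S_k=X_1^++\dots+X_k^+$. Consider a sojourn of the walker on the right of the mark, and let $i$ count the edges between him and the marked edge. A letter $+1$ lowers $i$ by one, or ends the sojourn if $i=0$. A letter $-1$ raises $i$ by one, or by two if there is a split. Let $N$ be the number of rightward moves with a split made during these sojourns. Summing over the sojourns,
\begin{equation}\label{e:balance}
S_{\sigma_+}-N=\#\{\text{leftward ticks}\}+\sum i_{\rm start},
\end{equation}
where $i_{\rm start}$ is the value of $i$ when a sojourn begins. For a sojourn beginning at time $0$ it has mean $O(1/\eta)$. Otherwise it is $0$, unless the marked edge has just been split, when it is at most $1$.

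By (m1) and (m2), the steps contribute to the left side of \eqref{e:balance} bounded increments of conditional mean $b/2+O(\eta^2)$. Hence $\Mean^*\sigma_+=O(\rho/\eta)=O(n)$. Also $N=b\sigma_+/2+O_P(\ell+\sqrt{n\eta})$, and the marked edge is split $O_P(\ell)$ times. Since $n=\lceil\ell^{12}\rceil$, these errors are $o_P(1/\eta)$. The number of leftward ticks is $\rho/2+O(1)$, and so
\begin{equation}\label{e:level}
S_{\sigma_+}-b\sigma_+/2=\rho/2+O_P(1/\eta).
\end{equation}
The same holds on the left, with $-X^-$ and $a$ in place of $X^+$ and $b$. As $S_{\sigma_+}=b\sigma_++O_P(\sqrt n)$, the $\rho$-th tick occurs at the time $\sigma_-+\sigma_+=\rho/x+O_P(n\omega^{-5})$.

Now draw $\rho$ uniformly from the integers in $[\rho_0;(1+\omega^{-2})\rho_0]$ and stop the $\Prob^*$-walk at the $\rho$-th tick. W.h.p.\ the stopping time lies in $\calT$. A stopped history determines $\rho$, which is the age of the edge crossed last. By (m3), the probability of a stopped history with length in $\calT$ is at most
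\[
(1+o(1))\frac{x}{\omega^{-2}\rho_0}\Prob(\text{history})=(1+o(1))\frac{\Prob(\text{history})}{\abs\calT}.
\]
By \eqref{e:dom}, this stopped walk is $\approx$ the real one.

We also owe the check announced in step 2. By (m3) and a union bound over the steps, the real probability that some edge reaches the age $\rho^*$ by the time $\max\calT$ is at most $x^{-1}\Prob^*(\text{there are $\rho^*$ ticks by then})$. Apply Azuma's inequality to the increments in \eqref{e:balance} and to their mirror images, over the first $n$ steps. For any fixed $\epsilon''>0$, outside an event of probability $4e^{-c\ell}$, the occurrence of $\rho^*$ ticks within $n$ steps forces $b\sigma_+\ge\rho^*-\epsilon''\Lambda$ and $a\sigma_-\ge\rho^*-\epsilon''\Lambda$. For small $\epsilon''$ this gives $\sigma_-+\sigma_+>\max\calT$. Since $x^{-1}$ is polynomial in $\ell$, the probability in question tends to zero.

\step{Step 6: removing the stopping times.} Read outwards, the layer of step 1 follows the words of the walk. So, up to $\approx$, the complete words are the first $k_\pm=\sigma_\pm+\bar u_\pm+V_\pm$ letters of $X^\pm$, with $V_\pm$ independent of everything else. From now on we condition on $\rho$ and let $a,b$ be random.

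Consider the right side and drop the subscript $+$. Put $F_b(t)=S_t-bt/2-\rho/2$. By \eqref{e:level}, $F_b(\sigma+V)=bV/2+O_P(\sqrt\omega/\eta)$. Hence w.h.p.
\begin{gather}
-\omega^{-1/4}\eta v\le F_b(k-\bar u)\le b_0v/2+\omega^{-1/4}\eta v,\label{e:g1}\\
\abs{F_b(k)}\le C\omega^3/\eta,\qquad\abs{S_k-bk}\le\omega\sqrt n.\label{e:g2}
\end{gather}
Let $E$ be the event that these inequalities and their mirror images hold.

Fix a word $\mathbf x$ of length $k$, and put $b'=\rho/k$. Let $Q_b(\mathbf x)$ be the probability of $\mathbf x$ for i.i.d.\ letters of mean $b$. If \eqref{e:g2} holds, then $b'=b(1+O(\omega^{-4}))$ and
\[
\ln\frac{Q_b(\mathbf x)}{Q_{b'}(\mathbf x)}=(b-b')\Big(S_k-\frac{(b+b')k}2\Big)+O(n\eta^3)=(b-b')F_b(k)+o(1)=o(1).
\]
Since $F_b(k-\bar u)$ is linear in $b$ with slope $-(k-\bar u)/2$, condition \eqref{e:g1} confines $b$ to an interval of length $(1+o(1))b_0v/k=(1+o(1))v\rho/k^2$.

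Given $a$ and $b$, the probability of a pair of words $(\mathbf x_-,\mathbf x_+)$ is at most $v^{-2}Q_{-a}(\mathbf x_-)Q_b(\mathbf x_+)$, because $V_\pm$ are uniform and independent of $X^\pm$ and $\sigma_\pm$. Integrating over $a$ and $b$, we get
\[
\Prob(\mathbf x_-,\mathbf x_+,E\mid\rho)\le(1+o(1))\,
\frac{\omega^2\rho}{2a_0k_-^2}\,Q_{-\rho/k_-}(\mathbf x_-)\cdot
\frac{\omega^2\rho}{2b_0k_+^2}\,Q_{\rho/k_+}(\mathbf x_+).
\]
The left side vanishes unless $\rho/(a_0k_-)$ and $\rho/(b_0k_+)$ are within $\omega^{-2}+C\omega^{-4}$ of $1$. Summed over this range of $k_\pm$, each of the two fractions gives $1+o(1)$. So the right side is $1+o(1)$ times a law of the stated form, and \eqref{e:dom} completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:forge}]
\emph{Reduction to a finite family.} Call a nested family \emph{strict} if all its chains have cost less than $1$ and its ramps have total length less than $1$. Sums of strict families are dense in $\calZ$: replace $z(u)$ by $(1-\epsilon)z(u/(1-\epsilon))$, extended by zero.

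If $g$ is nondecreasing and $\norm g_2\le1$, approximate it in $L_2$ by a bounded, strictly increasing $\tilde g$ of mean zero and norm less than $1$. Interpolate the strictly concave function $z_{\tilde g}$ linearly between the points where it crosses finitely many levels below its maximum. The interpolant is the sum of a single chain. Its negative derivative is a conditional expectation of $\tilde g$, so it has norm less than $1$, has strictly increasing steps, and tends to $\tilde g$ in $L_2$ as the levels are refined. In particular $z_g\in\calZ$.

By a diagonal argument it is now enough to treat the sum $z$ of a fixed strict family. We shall obtain effects $g'$ with the same succession of steps as $-z'$, whose lengths and heights converge to those of $-z'$. Such $g'$ are eventually nondecreasing if $-z'$ has strictly increasing steps.

\step{A short trial.} First suppose there are only $M=\lceil\ell^{12}\rceil$ patients, and start with the window $(0;1/2)$. Divide it equally among the outermost trapezoids and the flat stretches between them. Apply lemma \ref{l:one} to each of these trapezoids, reversing all signs if its height is negative. Then repeat the construction, inside each new window, for the corresponding top. Finally distribute the remaining patients among the windows of the flat stretches, in proportion to their lengths and without selection.

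Every chain has cost less than $1$, so all slots have length at least $K^{-1+\epsilon}$ for some $\epsilon>0$. If the procedure fails, which has vanishing probability, recruit the remaining patients without selection. By lemma \ref{l:one}, the law of the resulting word is $\approx$ a mixture, over step functions $g'$ of the required kind, of the laws with independent letters of means $\sqrt{2\ell/M}\,g'((r-1/2)/M)$, $r\le M$. We have $\int g'=0$, because the two ramps of a trapezoid carry total means $-\rho$ and $\rho$.

\step{The full trial.} Put $s=\lceil n/M^2\rceil$ and $d=\sqrt{(1-\ell^{-2})n/M}$. By (c2), $s\to\infty$. Recruit in batches of $s$ patients. A \emph{run} is a succession of batches, stopped as soon as the sum $S$ of its assignments satisfies $\abs S\ge d$. The signs of the runs are independent and fair, so we can treat $M$ runs as the patients of the short trial. Cut the slot of each run into $M^2$ parts and use them from left to right, one for each batch. Patients left over at the end are put in $(1/2;1)$. This recruitment has strength at most $K$. Only batch sums are used and the letters of a batch are exchangeable, so we may suppose that they appear in the order of the responses.

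Consider a run of i.i.d.\ letters with mean $O(\eta)$, and let $\theta$ be its length. Every stretch of $\lceil d^2/s\rceil$ batches ends the run with probability at least $c$, so $\norm\theta_2\le Cd^2$. The fourth power of the overshoot $\abs S-d$ is at most the sum of the fourth powers of the batch sums. Hence $\Mean(\abs S-d)^4\le Csd^2$, that is, $\norm{\abs S-d}_4\le Cd\ell^{-3}$. For fair letters, Wald's identity gives $\Mean\theta=\Mean S^2=d^2(1+O(\ell^{-3}))$, and $\theta$ is independent of $\sgn S$. By Kolmogorov's inequality, w.h.p.\ the $M$ runs fit into the trial, and the $r$-th run from the left ends at the position $rn/M+O(n\ell^{-2})$, uniformly in $r$.

Up to $\approx$, given $g'$, the runs read from the left are independent. The $r$-th has density
\[
f_r=1+\beta_r\sqrt{n/M}\,\sgn S,\qquad\beta_r=\eta g'\big((r-1/2)/M\big),
\]
relative to a fair run. A run of i.i.d.\ letters of mean $\beta_r$ has density $\tilde f_r=\exp(\beta_rS+O(\eta^2\theta))$. By the bounds above, $\ln(\tilde f_r/f_r)$ has $L_2$-norm $O(\eta d\ell^{-2})$ under both laws. As $(\sqrt f-\sqrt{\tilde f})^2\le(f+\tilde f)\ln^2(\tilde f/f)$, the squared Hellinger distances sum to $O(M\eta^2d^2\ell^{-4})=O(\ell^{-3})$. So we may replace every $f_r$ by $\tilde f_r$.

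The word $\Pi_n$ is then generated letter by letter, with conditional means of order $\eta$. W.h.p.\ the mean at position $j$ equals $\eta g'(j/n)$ for all but $O(n\ell^{-2})$ values of $j$. Since $\eta^2n\ell^{-2}\to0$, the chain rule for the Kullback--Leibler divergence, stopped when this number is exceeded, shows that its law is $\approx$ the product law with means $\eta g'(j/n)$. Under $\Prob_{n,g'}$, given the order statistics $Y_{(j)}$, the letters are independent with means $\eta g'(Y_{(j)})$. These differ from $\eta g'(j/n)$ at $O_P(\sqrt n)$ positions, and $\eta^2\sqrt n\to0$. Hence this law is $\approx$ the same product law, which proves the statement on total variation.

Finally, suppose that $z_{g_n}\to z$ uniformly, with $z$ continuous. Under $\Prob_{n,g_n}$, the Dvoretzky--Kiefer--Wolfowitz inequality for the variables $T_jY_j$ gives $\sup_y\abs{\Lambda^{-1}\sum_jT_j\ind\{Y_j>y\}-z_{g_n}(y)}=O_P(\ell^{-1/2})$. As $\hat F$ tends uniformly to the identity,
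\begin{equation}\label{e:alt}
\norm{G_n-z}_\infty\tendsp0\quad\text{under }\Prob_{n,g_n}.
\end{equation}
Since $G_n$ is a function of $\Pi_n$, the same convergence holds under $\Prob_n$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:boundary}]
We have seen that $\norm g_2\le1$ implies $z_g\in\calZ$. Conversely, let $z_g\in\calZ$, and let $u^*$ maximise this concave function. Let $z$ be the sum of a nested family with chain costs at most $1$ and $\norm{z-z_g}_\infty\le\epsilon$. Let $\tilde z$ be the sum of the members whose open bases contain $u^*$, so that $\int(\tilde z')^2\le1$.

The functions $z$ and $\tilde z$ agree outside the open bases of the outermost remaining members. On each such base $\tilde z$ is constant, it agrees with $z$ at both endpoints, and $z_g$ is monotone. Hence $\norm{\tilde z-z_g}_\infty\le\epsilon$. Letting $\epsilon\to0$, lower semicontinuity of the integral of the squared derivative gives $\norm g_2\le1$.

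For (i), theorem \ref{t:forge} gives $\int\Mean_{n,g'}\psi_n\,\pi_n(dg')\le\alpha+o(1)$. Take $g_n$ in the support of $\pi_n$ with power at most this average.

For (ii), reject when the distance from $G_n$ to $\calZ$ exceeds $\epsilon_n$. Theorem \ref{t:outer} holds for every sequence of recruitments, hence uniformly over them. So the robust level is $0$ if $\epsilon_n\to0$ slowly enough. If $\norm g_2>1$, then $z_g$ lies at a positive distance from $\calZ$, and \eqref{e:alt} shows that the power tends to one.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:linear}]
Let $H_n$ be the empirical distribution function of the scores, and let $H$ be the distribution function of $\varphi(U)$, with $U$ uniform. Writing each score as an integral of indicators,
\[
\frac{L_n}{\sqrt{2\ell}}=\int_{\mathbb R}\big(G_n(H_n(t))-G_n(0)\ind\{t<0\}\big)\,dt .
\]
By (c3) and lemma \ref{l:chain}, w.h.p.\ the integrand is bounded by $C\min(1,\abs t^{-4/3})$. By \eqref{e:holder} the same bound holds for $z(H(t))$, for all $z\in\calZ$. Also $H_n\to H$ almost everywhere and $\int z(H(t))\,dt=\int z\,d\varphi$. Therefore $\norm{G_n-z_n}_\infty\tendsp0$ with $z_n\in\calZ$ implies $L_n/\sqrt{2\ell}-\int z_n\,d\varphi\tendsp0$. Theorems \ref{t:outer} and \ref{t:forge} now give the first two claims. The choice $z=z_\varphi$ gives $\kappa(\varphi)\ge\int\varphi^2=1$.

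For median scores, only one chain contributes to $z(1/2)$, and the Cauchy--Schwarz inequality gives $2z(1/2)\le1$.

For Wilcoxon scores we show by induction that a nested family inside an interval of length $m$, with chain costs at most $e$, has integral at most $\sqrt{em^3/12}$. Since $m^{3/2}$ is superadditive, we may assume there is a single outermost trapezoid, with base $m$, cost $e_1$ and ramps of total length $l$. Its height is at most $\sqrt{e_1l}/2$. So the integral is at most
\[
\sqrt{e_1l}\,\frac{m-l/2}{2}+\sqrt{(e-e_1)\frac{(m-l)^3}{12}}\le\sqrt{e\,\frac{3l(m-l/2)^2+(m-l)^3}{12}}\le\sqrt{\frac{em^3}{12}}.
\]
Thus $\kappa=1$ in both cases.

For the other two kinds of scores, use the above choice of $z$ separately on $[0;1-\epsilon]$ and $[1-\epsilon;1]$, each time with $\varphi$ centered and normalised on that interval. The two parts stand side by side, so their sum belongs to $\calZ$, and
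\[
\kappa(\varphi)\ge\sqrt{(1-\epsilon)\Var(\varphi(U)\mid U<1-\epsilon)}+\sqrt{\epsilon\Var(\varphi(U)\mid U>1-\epsilon)}.
\]
As $\epsilon\to0$, the first term is $1-O(\epsilon\ln^2\epsilon)$. The second equals $\sqrt\epsilon$ for Savage scores and is of order $\sqrt{\epsilon/\abs{\ln\epsilon}}$ for van der Waerden scores. Hence $\kappa>1$.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:seq}]
Both $q_j$ and the event $\{j\le\tau\}$ are known before $T_j$ is drawn. So the summands of $L_n^*$ form a martingale difference array. Their squares sum to exactly $1$, and by (c3) they are bounded by $Cn^{-1/4}$. These two properties imply convergence to $N(0;1)$, by McLeish's martingale central limit theorem \cite[Theorem 2.3]{McL}.

Under i.i.d.\ sampling $R_j^*/j-Y_j\tendsp0$, and $R_j^*$ is uniform on $\{1,\dots,j\}$. Monotonicity and the fourth moment bound in (c3) give $\Mean(q_j-\varphi(Y_j))^2\to0$. In the same way $\Mean(\varphi_n(R_1)-\varphi(Y_1))^2\to0$. It follows that $n^{-1}\sum_{j\le n}q_j^2\tendsp1$, and so $V_n/n\tendsp1$ and $n^{-1}\sum_{j>\tau}q_j^2\tendsp0$. The assignments are independent of the responses. Hence both $L_n^*$ and $L_n$ equal $n^{-1/2}\sum_j\varphi(Y_j)T_j+o_P(1)$.
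\end{proof}

\end{document}
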